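\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{oss}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\NC}{\mathcal{NC}_2}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\con}[1]{\stackrel{#1}{\smallfrown}}

\title{\textbf{A short proof of the invariance principle for free homogeneous sums in every dimension, with a correction for Chebyshev sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider homogeneous sums, with normalized kernels vanishing on diagonals, in freely independent centered random variables with uniformly bounded moments. We give a short proof that their joint moments depend on the variables only through their covariances, up to an error of the order of the square root of the maximal influence. The proof uses neither the Lindeberg method nor hypercontractivity. It yields Simone's multidimensional invariance principle for Chebyshev sums, with the same rate, whenever the Chebyshev orders are all equal.

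For unequal orders we show that her principle is false as stated, and we prove it with an additional contraction term. For fully symmetric kernels and every palindromic vector of orders, we then recover her universality theorems for semicircular limits (in degree at least two) and free Poisson limits (in even degree).
\end{abstract}

\textbf{Keywords}: Chebyshev polynomials; Free probability; Homogeneous sums; Influences; Method of moments; Universality.

\textbf{AMS subject classifications}: 46L54; 60F05; 60H05

\tableofcontents

\section{Introduction}

A multilinear polynomial in independent variables, none of which has much influence on it, has nearly the same law for all choices of the variables with given means and covariances. The purpose of this paper is to derive the free version of this fact, for vectors of polynomials, from a direct expansion of the moments.

We work in a $W^*$-probability space $(\mathcal A,\varphi)$; definitions are given in Section 2. Let $U_h$ be the $h$-th Chebyshev polynomial, and let $\h=(h_1,\dots,h_d)$ be a \emph{palindromic} vector of positive integers, that is, $h_a=h_{d+1-a}$ for all $a$. Given a kernel $f:[N]^d\to\mathbb R$ and a sequence $X=\{X_i\}_i$ of freely independent random variables, the associated \emph{Chebyshev sum} is
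$$
Q^{(\h)}(f;X)=\sum_{i_1,\dots,i_d=1}^N f(i_1,\dots,i_d)\,U_{h_1}(X_{i_1})\cdots U_{h_d}(X_{i_d}).
$$
For $\h=(1,\dots,1)$ this is the usual homogeneous sum, denoted by $Q(f;X)$.

The main theorem of Simone \cite[Theorem 3.2]{Simone} compares a joint moment of Chebyshev sums $Q^{(\h)}(f^{(j)}_N;X)$, $j\le n$, with the same joint moment of the homogeneous sums $Q(f_N^{(j)};Y)$.\footnote{Statements and numbering from \cite{Simone} refer to the arXiv version.} The variables $U_{h_a}(X_i)$ and $Y_i$ are centered, with unit variance and uniformly bounded moments. The theorem asserts that the difference $\Delta_N$ of the two moments satisfies
\begin{equation}\label{claim}
\Delta_N=\mathcal O\big(\tau_N^{1/2}\big),
\end{equation}
where $\tau_N$ is the maximal influence of the kernels.

In classical probability, estimates of this type were proved by Mossel, O'Donnell and Oleszkiewicz \cite{MOO}, and used by Nourdin, Peccati and Reinert \cite{NPR} to establish the universality of Gaussian chaos. Deya and Nourdin \cite[Theorem 1.3]{DN} proved (\ref{claim}) for a single free homogeneous sum. Their proof is the simplest one known to us. It combines the Lindeberg replacement, a non-commutative binomial expansion, a cancellation lemma, a H\"older-type inequality and a hypercontractive estimate; the last of these is in turn proved by an expansion over partitions. The argument of \cite{Simone} follows the same scheme and adds an iterated Cauchy--Schwarz inequality for traces. The thesis \cite{Thesis} also uses the Lindeberg method, and the case $\h=(1,\dots,1)$ is applied in \cite{NPPS2}.

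We address three questions.
\begin{enumerate}
\item How much of this machinery does (\ref{claim}) require?
\item Does (\ref{claim}) hold when the orders $h_a$ are not all equal?
\item Do the universality theorems of \cite{Simone} hold for every palindromic $\h$?
\end{enumerate}
The answers are as follows.
\begin{itemize}
\item[-] The expansion over partitions suffices, provided that it is applied to $\Delta_N$ itself. Terms in which some index occurs once vanish. Terms in which every index occurs twice depend only on covariances. The remaining terms add up to $\mathcal O(\tau_N^{1/2})$ by the Cauchy--Schwarz inequality. This proves Theorem \ref{main}, an invariance principle for free arrays with equal covariances. It contains (\ref{claim}) for $h_1=\dots=h_d$, in every dimension $n$, and therefore all cases with $d\le2$.
\item[-] For unequal orders, (\ref{claim}) cannot be proved as stated. If the $X_i$ are standard semicircular, it fails for every non-constant $\h$. In Theorem \ref{cheb} we determine exactly when it holds for identically distributed $X_i$. We also prove, under the original hypotheses, a corrected estimate with one additional term.
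\item[-] Both universality theorems, which concern fully symmetric kernels, hold as stated in \cite{Simone} (Theorems \ref{semi} and \ref{poisson}).
\end{itemize}

The tools are not new. Sorting words by the pattern of their indices is the standard route to the free central limit theorem \cite[Lecture 8]{NS}. De Jong \cite{deJong} used the method of moments for classical multilinear forms with small influences, and \cite{NPPS1} computes the fourth moment of a free homogeneous sum through partitions. Our Lemma \ref{cs} is a form of \cite[Lemma 3.3]{DN}, where it serves to prove hypercontractivity. The simplification comes from applying that lemma with one index frozen, which gives the influence bound at once. The analysis of pairings needed for unequal orders follows ideas of \cite{KNPS,NP}.

Section 3 contains the statements and their applications. The whole proof of Theorem \ref{main} is in Sections 4.1 and 4.2, and Section 4.3 treats unequal orders. The Appendix recalls the facts about Wigner integrals that are used in the applications.

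\section{Preliminaries}

\subsection{Elements of free probability}

We use the following standard material; see \cite{NS}.
\begin{itemize}
\item[(i)] $\mathcal A$ is a von Neumann algebra and $\varphi$ is a faithful tracial state. A \emph{random variable} is a self-adjoint element of $\mathcal A$. Convergence in law of a vector means convergence of all its joint moments. H\"older's inequality for traces (see \cite{FK}) states that
\begin{equation}\label{holder}
|\varphi(x_1\cdots x_M)|\le\prod_{p=1}^M\varphi(|x_p|^M)^{1/M}.
\end{equation}
\item[(ii)] Unital subalgebras $\mathcal A_1,\mathcal A_2,\dots$ are \emph{freely independent} if $\varphi(x_1\cdots x_M)=0$ whenever the $x_p\in\mathcal A_{i_p}$ are centered and $i_p\ne i_{p+1}$ for all $p<M$. Each $\mathcal A_i$ is then free from the unital algebra generated by the others. Hence, if $u,v$ belong to that algebra and $b\in\mathcal A_i$,
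\begin{equation}\label{factor}
\varphi(ubv)=\varphi(b\,vu)=\varphi(b)\varphi(uv).
\end{equation}
\item[(iii)] A \emph{pairing} of $[M]=\{1,\dots,M\}$ is a partition into blocks of size two. It is \emph{crossing} if it has blocks $\{p_1,p_3\}$ and $\{p_2,p_4\}$ with $p_1<p_2<p_3<p_4$. Non-crossing pairings correspond to balanced words of brackets. In particular, each non-empty one has a block $\{p,p+1\}$.
\item[(iv)] A \emph{semicircular vector} $(s_1,\dots,s_n)$ with covariance $C$ has joint moments
$$
\varphi(s_{j_1}\cdots s_{j_m})=\sum_{\rho}\prod_{\{r,r'\}\in\rho}C_{j_r,j_{r'}},
$$
where $\rho$ runs over the non-crossing pairings of $[m]$. Throughout, $S=\{S_i\}_i$ denotes a sequence of freely independent standard semicircular variables.
\item[(v)] The Chebyshev polynomials are defined by $U_0=1$, $U_1=x$ and $U_{h+1}=xU_h-U_{h-1}$. They are orthonormal for the standard semicircular law. The law of $U_2(S_1)=S_1^2-1$ is the centered free Poisson law of parameter $1$.
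\end{itemize}

\subsection{Notation and other preliminaries}

For a real function on a finite set, $\|\cdot\|$ is the $\ell^2$ norm. For a matrix it is thus the Hilbert--Schmidt norm.

\begin{defi}
A \emph{kernel} is a function $f:[N]^d\to\mathbb R$ with $\|f\|=1$ that vanishes whenever two of its arguments coincide. It is \emph{mirror symmetric} if $f(\bar x)=f(x)$, where $\bar x$ is the tuple $x$ read backwards. It is \emph{fully symmetric} if it is invariant under all permutations of its arguments. We set
$$
\Inf_i(f)=\sum_{a=1}^d\ \sum_{x\in[N]^d:\,x_a=i}f(x)^2,\qquad \tau(f)=\max_{i\le N}\Inf_i(f).
$$
For $0\le q\le d$, the \emph{contraction} of order $q$ is
$$
(f\con q f)(y,z)=\sum_{x\in[N]^q}f(y,x)f(\bar x,z),\qquad y,z\in[N]^{d-q}.
$$
\end{defi}

The next notion is a free analogue of the sequences of ensembles in \cite{MOO}.

\begin{defi}
A \emph{free array} is a family $\X=\{\X_{i,a}:i\ge1,\ a\in[d]\}$ of centered random variables with two properties: the unital algebras $\mathcal A_i$ generated by $\X_{i,1},\dots,\X_{i,d}$ are freely independent, and
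$$
K_M(\X):=\sup_{i,a}\varphi(|\X_{i,a}|^M)<\infty\qquad\text{for every }M.
$$
Its \emph{covariances} are the real numbers $c_i(a,b)=\varphi(\X_{i,a}\X_{i,b})=c_i(b,a)$. We write
$$
Q(f;\X)=\sum_{i_1,\dots,i_d=1}^N f(i_1,\dots,i_d)\,\X_{i_1,1}\cdots\X_{i_d,d}.
$$
\end{defi}

Let $f_1,\dots,f_m$ be kernels on $[N]^d$ and put $M=md$. Cut $[M]$ into $m$ consecutive intervals of length $d$, called \emph{rows}. The \emph{column} $a(p)\in[d]$ of a point $p$ is its position within its row. Multiplying out, we get
\begin{equation}\label{expand}
\varphi\big(Q(f_1;\X)\cdots Q(f_m;\X)\big)=\sum_{\ii\in[N]^M}F(\ii)\,w_\X(\ii),
\end{equation}
where
$$
F(\ii)=\prod_{r=1}^m f_r(i_{(r-1)d+1},\dots,i_{rd}),\qquad w_\X(\ii)=\varphi\big(\X_{i_1,a(1)}\cdots\X_{i_M,a(M)}\big).
$$
The \emph{pattern} of $\ii$ is the partition of $[M]$ in which $p$ and $p'$ share a block exactly when $i_p=i_{p'}$. If $\ii$ is constant on the blocks of a pairing $\pi$, we put
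$$
c_\pi(\ii)=\prod_{\{p,p'\}\in\pi}c_{i_p}\big(a(p),a(p')\big).
$$

\section{Main results}

\subsection{Free invariance principle}

Let $B_M$ denote the number of partitions of $[M]$.

\begin{teo}\label{main}
Let $d,m\ge1$ and $M=md$. Let $\X$ and $\Y$ be free arrays with the same covariances, let $f_1,\dots,f_m$ be kernels on $[N]^d$, and put $\tau=\max_r\tau(f_r)$. Then
$$
\Big|\varphi\big(Q(f_1;\X)\cdots Q(f_m;\X)\big)-\varphi\big(Q(f_1;\Y)\cdots Q(f_m;\Y)\big)\Big|\le B_M\big(K_M(\X)+K_M(\Y)\big)\,\tau^{1/2}.
$$
\end{teo}

The kernels need no symmetry, and $\X$ need not be free from $\Y$. The exponent $1/2$ is optimal. Indeed, for $d=1$, $f\equiv N^{-1/2}$ and free, centered, identically distributed $Y_i$, one has $\tau=1/N$ and $\varphi(Q(f;Y)^3)=\varphi(Y_1^3)N^{-1/2}$.

We turn to Chebyshev sums. The following hypotheses are those of \cite[Theorem 3.2]{Simone}, without the freeness between $X$ and $Y$.
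\begin{itemize}
\item[(H)] The vector $\h$ is palindromic. Each of $X=\{X_i\}_i$ and $Y=\{Y_i\}_i$ is a sequence of freely independent random variables with uniformly bounded moments (the bound is automatic for identically distributed variables). All the $U_{h_a}(X_i)$ and $Y_i$ are centered with unit variance. The kernels $f_N^{(1)},\dots,f_N^{(n)}$ on $[N]^d$ are mirror symmetric.
\end{itemize}
A joint moment is specified by a word $(j_1,\dots,j_m)\in[n]^m$. For such a word, let
$$
\Delta_N=\varphi\Big(\prod_{r=1}^m Q^{(\h)}(f_N^{(j_r)};X)\Big)-\varphi\Big(\prod_{r=1}^m Q(f_N^{(j_r)};Y)\Big),
$$
with the factors ordered from left to right. Put
$$
\tau_N=\max_{j\le n}\tau(f_N^{(j)}),\qquad \gamma_N=\max_{j\le n}\ \max_{\substack{1\le q\le d-1\\ q\ne d/2}}\big\|f_N^{(j)}\con q f_N^{(j)}\big\|,
$$
with $\gamma_N=0$ if $d\le2$.

\begin{teo}\label{cheb}
Assume \emph{(H)}.
\begin{itemize}
\item[(i)] If $h_1=\dots=h_d$, which is always the case when $d\le2$, then $\Delta_N=\mathcal O(\tau_N^{1/2})$.
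\item[(ii)] For every palindromic $\h$, one has $\Delta_N=\mathcal O(\tau_N^{1/2}+\gamma_N^{1/2})$.
\item[(iii)] Suppose that the $X_i$ are identically distributed. Then $\Delta_N=\mathcal O(\tau_N^{1/2})$ holds for all choices of kernels and words if and only if
\begin{equation}\label{signs}
U_{h_a}(X_1)=\pm U_{h_1}(X_1)\qquad\text{for every }a\in[d].
\end{equation}
If (\ref{signs}) fails, there are fully symmetric kernels with $\tau_N=d/N$ such that, for $n=1$ and $m=6$, the difference $\Delta_N$ has a strictly negative limit.
\end{itemize}
The implied constants depend only on $m$, $\h$ and the moment bounds.
\end{teo}

Part (i) is Theorem \ref{main} for the arrays
\begin{equation}\label{arrays}
\X_{i,a}=U_{h_a}(X_i),\qquad \Y_{i,a}=Y_i,
\end{equation}
because for equal orders all their covariances are $1$. Parts (ii) and (iii) are proved in Section 4.3.

\begin{ex}
For $X=S$, Chebyshev polynomials of different orders are orthogonal, so (\ref{signs}) fails for every non-constant $\h$. The smallest counterexample to (\ref{claim}) of this kind has $d=3$ and $\h=(1,2,1)$. The sixth moments of
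$$
\frac{1}{\sqrt{N(N-1)(N-2)}}\sum_{i,j,k\ \mathrm{distinct}}S_i(S_j^2-1)S_k
\qquad\text{and}\qquad
\frac{1}{\sqrt{N(N-1)(N-2)}}\sum_{i,j,k\ \mathrm{distinct}}Y_iY_jY_k
$$
have different limits, although $\tau_N=3/N$.
\end{ex}

\begin{oss}
In \cite[Section 4.2]{Simone}, the second-order terms of the Lindeberg expansion are cancelled on the ground that $\h$ is palindromic. This gives $\varphi(U_{h_a}(X_i)U_{h_b}(X_i))=\varphi(Y_i^2)$ for $b=d+1-a$. However, other pairs of columns also contribute, as the pairing (\ref{word}) below shows. For unequal orders the rate $\tau_N^{1/2}$ is restored if the Chebyshev array is compared with an array having the same covariances, by Theorem \ref{main}.
\end{oss}

\subsection{Convergence results}

Two convergence statements lead to the universality theorems. The first uses the computations behind the easy halves of the fourth moment theorems in \cite{KNPS,NP}, and the bound on influences from \cite{DN,Simone}.

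\begin{prop}\label{necessary}
Let $d\ge2$, let $\h$ be palindromic, and let $f_N$ be fully symmetric kernels.
\begin{itemize}
\item[(i)] If $Q^{(\h)}(f_N;S)$ converges in law to $S_1$, then $\tau(f_N)\to0$ and $\|f_N\con q f_N\|\to0$ for $1\le q\le d-1$.
\item[(ii)] If $d$ is even and $Q^{(\h)}(f_N;S)$ converges in law to $U_2(S_1)$, then $\tau(f_N)\to0$ and $\|f_N\con q f_N\|\to0$ for $1\le q\le d-1$, $q\neq d/2$.
\end{itemize}
\end{prop}

\begin{proof}
Write $f=f_N$, $G=Q^{(\h)}(f;S)$ and $H=h_1+\dots+h_d$. Put $\varepsilon=0$ in case (i) and $\varepsilon=1$ in case (ii). Let $g_q=f\con q f$, except that $g_{d/2}=f\con{d/2}f-f$ in case (ii). By the Appendix we may assume that
$$
G=I_H(k),\qquad k=\sum_{x\in[N]^d}f(x)\,e_{x_1}^{\otimes h_1}\otimes\dots\otimes e_{x_d}^{\otimes h_d}.
$$
Then $G^2=\sum_{r=0}^H I_{2H-2r}(k\con r k)$, and the summands are orthogonal. Since $\h$ is palindromic, for $r=h_1+\dots+h_q$ we have
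$$
k\con r k=\sum_{y,z}(f\con q f)(y,z)\,e_{y_1}^{\otimes h_1}\otimes\dots\otimes e_{y_{d-q}}^{\otimes h_{d-q}}\otimes e_{z_1}^{\otimes h_{q+1}}\otimes\dots\otimes e_{z_{d-q}}^{\otimes h_d}.
$$
These tensors are orthonormal, and for $q=d/2$ they are the tensors appearing in $k$. Keep only these values of $r$. The terms $q=0$ and $q=d$ contribute $1$ each, so
$$
\varphi\big((G^2-\varepsilon G)^2\big)\ge2+\sum_{q=1}^{d-1}\|g_q\|^2.
$$
In both cases the left side tends to $2$, because $U_1^2=U_0+U_2$ and $U_2^2-U_2=U_0+U_4$. Thus $\|g_q\|\to0$ for $1\le q\le d-1$. Finally, $f$ is fully symmetric and vanishes on diagonals, so $g_{d-1}(i,i)=\Inf_i(f)/d$. Hence $\tau(f)\le d\|g_{d-1}\|\to0$.
\end{proof}

For ordinary homogeneous sums, the second statement is close to \cite[Theorem 2.1]{DN} and \cite[Theorem 1.3]{NPS}.

\begin{prop}\label{sufficient}
Let $\h$, $X$ and the kernels be as in \emph{(H)}. Suppose that $\tau_N\to0$, that $\langle f_N^{(j)},f_N^{(l)}\rangle\to C_{j,l}$ for all $j,l$, and that $\|f_N^{(j)}\con q f_N^{(j)}\|\to0$ for all $j$ and $1\le q\le d-1$. Then $\big(Q^{(\h)}(f_N^{(j)};X)\big)_{j\le n}$ converges in law to a semicircular vector with covariance $C$.
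\end{prop}

\begin{proof}
Expand a joint moment by Lemma \ref{wick}. By Lemma \ref{bundles}(i), only the pairings that match whole rows with whole rows can contribute to the limit. These correspond bijectively to the non-crossing pairings $\rho$ of $[m]$. They join each column $a$ to the column $d+1-a$, so their covariance factors equal $1$. By mirror symmetry, the term associated with $\rho$ is $\prod_{\{r,s\}\in\rho}\langle f_N^{(j_r)},f_N^{(j_s)}\rangle$, which tends to $\prod_{\{r,s\}\in\rho}C_{j_r,j_s}$.
\end{proof}

\subsection{Universality results}

The next two statements are \cite[Theorems 3.5 and 3.6]{Simone}. Their original proofs rely on (\ref{claim}) for arbitrary $\h$. In both, $\h$ is any palindromic vector, the kernels $f_N^{(j)}$ are fully symmetric, and $G_N^{(j)}=Q^{(\h)}(f_N^{(j)};S)$. We call a sequence $Y$ \emph{admissible} if its terms are freely independent, identically distributed, centered and of unit variance.

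\begin{teo}\label{semi}
Let $d\ge2$, and suppose that $\varphi(G_N^{(j)}G_N^{(l)})\to C_{j,l}$ for all $j,l\le n$. The following are equivalent:
\begin{itemize}
\item[(i)] each $G_N^{(j)}$ converges in law to a standard semicircular variable;
\item[(ii)] for every admissible $Y$, the vector $\big(Q(f_N^{(j)};Y)\big)_{j\le n}$ converges in law to a semicircular vector with covariance $C$.
\end{itemize}
\end{teo}

\begin{proof}
By the isometry in the Appendix, $\varphi(G_N^{(j)}G_N^{(l)})=\langle f_N^{(j)},f_N^{(l)}\rangle$. Under (i), apply Proposition \ref{necessary}(i) with the orders $\h$. Under (ii), take $Y=S$ and apply it with the orders $(1,\dots,1)$. In either case the kernels satisfy the hypotheses of Proposition \ref{sufficient}. That proposition gives (i) when applied to $\h$ and $S$, and (ii) when applied to $(1,\dots,1)$ and $Y$.
\end{proof}

\begin{teo}\label{poisson}
Let $d\ge2$ be even, and let $(z_1,\dots,z_n)$ be a vector of centered free Poisson variables of parameter $1$, with any joint law. The following are equivalent:
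\begin{itemize}
\item[(i)] $\big(G_N^{(j)}\big)_{j\le n}$ converges in law to $(z_1,\dots,z_n)$;
\item[(ii)] for every admissible $Y$, the vector $\big(Q(f_N^{(j)};Y)\big)_{j\le n}$ converges in law to $(z_1,\dots,z_n)$.
\end{itemize}
\end{teo}

\begin{proof}
As in the previous proof, either assertion allows us to apply Proposition \ref{necessary}(ii), which gives $\tau_N+\gamma_N\to0$. By Theorem \ref{cheb}(ii) with $X=S$, the joint moments of the two vectors then differ by $o(1)$.
\end{proof}

\paragraph{Concluding remarks}
Theorem \ref{cheb} decides the validity of (\ref{claim}) when the orders are equal or the $X_i$ are identically distributed. We do not classify the remaining sequences $X$ for which it holds. They are covered by Theorem \ref{cheb}(ii), and Lemma \ref{wick} gives $\Delta_N$ explicitly, up to $\mathcal O(\tau_N^{1/2})$, in terms of the kernels and the covariances.

\section{Proofs}

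\subsection{Auxiliary statements}

\begin{lemma}\label{words}
Let $\X$ be a free array. If the pattern of $\ii$ has a singleton or is a crossing pairing, then $w_\X(\ii)=0$. If it is a non-crossing pairing $\pi$, then $w_\X(\ii)=c_\pi(\ii)$.
\end{lemma}

\begin{proof}
For a singleton, apply (\ref{factor}) with $b$ the corresponding centered letter. For a pairing with a block $\{p,p+1\}$, apply (\ref{factor}) with $b$ the product of these two letters. This extracts their covariance and deletes the block, without creating or removing a crossing. Repeat as long as possible. A non-crossing pairing is deleted entirely. A crossing pairing leaves a non-empty word of centered letters in which neighbours have different indices, and its trace is zero by freeness.
\end{proof}

\begin{lemma}\label{cs}
Let $x=(x_v)_{v\in V}$ be finitely many variables ranging over $[N]$. For $r\le m$, let $g_r$ be a real function of $x_{V_r}=(x_v)_{v\in V_r}$, where $V_r\subset V$. If each $v\in V$ belongs to $V_r$ for at least two values of $r$, then
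$$
\sum_x\prod_{r=1}^m|g_r(x_{V_r})|\le\prod_{r=1}^m\|g_r\|.
$$
(If $V_r$ is empty, $g_r$ is a constant and $\|g_r\|=|g_r|$.)
\end{lemma}

\begin{proof}
For $k\ge2$ functions of one variable, the Cauchy--Schwarz inequality gives
\begin{equation}\label{one}
\sum_{t=1}^N|u_1(t)\cdots u_k(t)|\le\|u_1\|\,\|u_2\|\prod_{l=3}^k\max_t|u_l(t)|\le\prod_{l=1}^k\|u_l\|.
\end{equation}
Apply this to the sum over one variable $x_v$, with the others fixed. Each $g_r$ with $v\in V_r$ is replaced by $(\sum_{x_v}g_r^2)^{1/2}$, a function of its remaining variables with the same norm. Repeat until no variable is left.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Call a partition of $[M]$ \emph{heavy} if it has no singleton and has a block with at least three points. Subtract the expansions (\ref{expand}) for $\X$ and $\Y$. If the pattern of $\ii$ is not heavy, it has a singleton or is a pairing, so $w_\X(\ii)=w_\Y(\ii)$ by Lemma \ref{words}. For every $\ii$, (\ref{holder}) gives $|w_\X(\ii)-w_\Y(\ii)|\le K_M(\X)+K_M(\Y)$. It therefore suffices to show that, for each heavy partition $\sigma$,
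\begin{equation}\label{heavy}
\sum_{\ii\text{ of pattern }\sigma}|F(\ii)|\le\tau^{1/2}.
\end{equation}

If a block of $\sigma$ meets a row twice, the sum is zero, since the kernels vanish on diagonals. Otherwise, enlarge the sum to all $\ii$ that are constant on the blocks of $\sigma$. There is now one summation variable for each block, and each variable occurs in at least two of the $m$ factors of $F$.

Choose a block with $k\ge3$ points and freeze its variable at the value $t$. This variable occurs in exactly $k$ of the factors. Let $u_1(t),\dots,u_k(t)$ be their norms as functions of their other arguments. The remaining factors have norm $1$, so by Lemma \ref{cs} the sum over the other variables is at most $u_1(t)\cdots u_k(t)$. By the normalization of the kernels and the definition of influence,
$$
\sum_t u_l(t)^2=1\qquad\text{and}\qquad u_l(t)^2\le\min(1,\tau).
$$
Since $k\ge3$, the first inequality in (\ref{one}) gives $\sum_t u_1(t)\cdots u_k(t)\le\tau^{1/2}$. This proves (\ref{heavy}).
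\end{proof}

\subsection{Proof of Theorem \ref{cheb}}

Part (i) was deduced in Section 3.1. For the other parts we examine the terms that cancelled in the preceding proof. Let $\NC(m,d)$ be the set of non-crossing pairings of $[md]$ with no block inside a row. For $\pi\in\NC(m,d)$, put
$$
T_\pi(\X)=\sum_{\ii\text{ constant on the blocks of }\pi}F(\ii)\,c_\pi(\ii).
$$

\begin{lemma}\label{wick}
For every free array $\X$ and all kernels $f_1,\dots,f_m$, with $\tau=\max_r\tau(f_r)$,
$$
\varphi\big(Q(f_1;\X)\cdots Q(f_m;\X)\big)=\sum_{\pi\in\NC(m,d)}T_\pi(\X)+\mathcal O(\tau^{1/2}).
$$
The implied constant depends only on $M=md$, $K_2(\X)$ and $K_M(\X)$.
\end{lemma}

\begin{proof}
By Lemma \ref{words} and (\ref{heavy}), the formula holds if each $T_\pi(\X)$ is restricted to the tuples whose pattern is exactly $\pi$. The other tuples in $T_\pi(\X)$ have a pattern obtained by merging blocks of $\pi$, and such a pattern is heavy. As $|c_\pi(\ii)|\le K_2(\X)^{M/2}$, they contribute $\mathcal O(\tau^{1/2})$, again by (\ref{heavy}).
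\end{proof}

Given $\pi\in\NC(m,d)$, divide each row into \emph{bundles}: two of its points are in the same bundle if their partners lie in the same row. Bundles are intervals. Indeed, suppose that $p<p'<p''$ lie in one row and that $p,p''$ are in the same bundle. The partner of $p'$ is outside that row, so the absence of crossings places it between the partners of $p$ and $p''$. The absence of crossings also shows that $\pi$ maps each bundle onto a bundle in reverse order.

\begin{lemma}\label{bundles}
Let $f_1,\dots,f_m$ be mirror symmetric kernels, let $\X$ be a free array whose entries have unit variance, and let $\pi\in\NC(m,d)$.
\begin{itemize}
\item[(i)] If the first or the last bundle of row $r$ has size $q<d$, then $|T_\pi(\X)|\le\|f_r\con q f_r\|^{1/2}$.
\item[(ii)] If the first and last bundles of every row have sizes in $\{d/2,d\}$, then every block of $\pi$ joins some column $a$ to the column $d+1-a$.
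\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that the bundle is matched into row $s$. Let $x\in[N]^q$ be the summation variables of the bundle, $y$ the other variables of row $r$, and $z$ the other variables of row $s$. The lists $y$ and $z$ have no variable in common. Reading the arguments of $f_r$ backwards if necessary, we may write the factor of row $r$ as the matrix entry $A(y,x)=f_r(y,x)$. Let $B(x,z)$ be the factor of row $s$, multiplied by the covariances of the $q$ blocks joining the two rows. All covariances lie in $[-1,1]$, so $\|B\|\le1$.

Summing over $x$ replaces these factors by $(AB)(y,z)$. Take absolute values, bound the remaining covariances by $1$, and apply Lemma \ref{cs} to $AB$ and the other $m-2$ kernels. We obtain
$$
|T_\pi(\X)|\le\|AB\|\le\|A\|_{\mathrm{op}}\le\|AA^{\mathsf T}\|^{1/2}.
$$
By mirror symmetry, $(AA^{\mathsf T})(y,y')=(f_r\con q f_r)(y,\overline{y'})$, which gives the claim.

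(ii) Each row is either one bundle or two bundles of size $d/2$. If $d$ is odd, whole rows are matched in reverse order and the claim follows. If $d$ is even, half rows are matched with half rows in reverse order, which defines a non-crossing pairing of the $2m$ half rows. Two partners in a non-crossing pairing enclose an even number of points. So a first half is always matched with a second half, and column $a$ is matched with column $d+1-a$.
\end{proof}

From now on $\X$ and $\Y$ are the arrays (\ref{arrays}), $f_r=f_N^{(j_r)}$, and $c$ refers to the covariances of $\X$. Those of $\Y$ all equal $1$. By Lemma \ref{wick},
\begin{equation}\label{delta}
\Delta_N=\sum_{\pi\in\NC(m,d)}\big(T_\pi(\X)-T_\pi(\Y)\big)+\mathcal O(\tau_N^{1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{cheb}(ii)]
If Lemma \ref{bundles}(ii) applies to $\pi$, then $T_\pi(\X)=T_\pi(\Y)$, because $c_i(a,d+1-a)=\varphi(U_{h_a}(X_i)^2)=1$. Otherwise Lemma \ref{bundles}(i) applies with some $q\ne d/2$, and both $|T_\pi(\X)|$ and $|T_\pi(\Y)|$ are at most $\gamma_N^{1/2}$. The estimate follows from (\ref{delta}).
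\end{proof}

\begin{proof}[Proof of Theorem \ref{cheb}(iii)]
The covariances $c(a,b)$ no longer depend on $i$. Thus $c_\pi$ is a constant in $[-1,1]$, and $T_\pi(\X)=c_\pi T_\pi(\Y)$.

Suppose that $U_{h_a}(X_1)=\varepsilon_aU_{h_1}(X_1)$ with signs $\varepsilon_a$. Then $c(a,b)=\varepsilon_a\varepsilon_b$ and $c_\pi=(\varepsilon_1\cdots\varepsilon_d)^m$. A pairing exists only if $m$ or $d$ is even. Since $\varepsilon_a=\varepsilon_{d+1-a}$, in either case $c_\pi=1$. By (\ref{delta}), $\Delta_N=\mathcal O(\tau_N^{1/2})$.

Suppose now that (\ref{signs}) fails. By faithfulness and the equality case of the Cauchy--Schwarz inequality, $|c(a,a+1)|<1$ for some $a\in[d-1]$. Take $n=1$ and $m=6$, and for $N\ge d$ let $f_N$ be equal to $\big(N(N-1)\cdots(N-d+1)\big)^{-1/2}$ off the diagonals. Its influences all equal $d/N$.

For $\pi\in\NC(6,d)$, the sum $T_\pi(\Y)$ has $N^{3d}$ terms. A proportion tending to $1$ of them are non-zero, and these have a common value asymptotic to $N^{-3d}$. Hence $T_\pi(\Y)\to1$, and (\ref{delta}) gives
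$$
\lim_{N\to\infty}\Delta_N=\sum_{\pi\in\NC(6,d)}(c_\pi-1).
$$
No summand is positive, so it remains to find one $\pi$ that joins columns $a$ and $a+1$. Writing $\mathsf L$ and $\mathsf R$ for left and right brackets, consider the six rows
\begin{equation}\label{word}
\mathsf L^{d}\ \big|\ \mathsf R^{d-a}\mathsf L^{a}\ \big|\ \mathsf R^{a+1}\mathsf L^{d-a-1}\ \big|\ \mathsf R^{d-a-1}\mathsf L^{a+1}\ \big|\ \mathsf R^{a}\mathsf L^{d-a}\ \big|\ \mathsf R^{d}.
\end{equation}
The numbers of open brackets after the successive powers are
$$
d,\ a,\ 2a,\ a-1,\ d-2,\ a-1,\ 2a,\ a,\ d,\ 0.
$$
They are non-negative, so the word is balanced and defines a non-crossing pairing $\pi$. In each row the right brackets precede the left ones, so $\pi\in\NC(6,d)$.

After row $2$, the open brackets are the first $a$ points of row $1$ and the last $a$ points of row $2$. The first $a$ points of row $3$ close the latter. The next point, in column $a+1$, closes the point in column $a$ of row $1$. Therefore $|c_\pi|\le|c(a,a+1)|<1$, and the limit of $\Delta_N$ is strictly negative, while $\tau_N\to0$.
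\end{proof}

\appendix
\section{Appendix}

The following facts are used only in Proposition \ref{necessary} and Theorem \ref{semi}. For real functions $k\in L^2(\mathbb R_+^p)$ and $k'\in L^2(\mathbb R_+^{p'})$, put $(k\con r k')(y,z)=\int_{\mathbb R_+^r}k(y,x)k'(\bar x,z)\,dx$.

\begin{teo}[{\cite[Section 5.3]{BS}}]
Let $I_p$ be the Wigner integral of order $p$ with respect to a free Brownian motion, with $I_0$ the identity on scalars. The maps $I_p$ are linear and satisfy
$$
\varphi\big(I_p(k)^*I_{p'}(k')\big)=
\begin{cases}\langle k,k'\rangle&\text{if }p=p',\\ 0&\text{if }p\ne p',\end{cases}
\qquad
I_p(k)I_{p'}(k')=\sum_{r=0}^{\min(p,p')}I_{p+p'-2r}(k\con r k').
$$
If $\{e_i\}_i$ is a real orthonormal sequence in $L^2(\mathbb R_+)$, then the $S_i=I_1(e_i)$ are freely independent standard semicircular variables.
\end{teo}

By the product formula, the variables $I_h(e_i^{\otimes h})$ satisfy the Chebyshev recurrence, so they equal $U_h(S_i)$. The same formula then gives, for distinct $i_1,\dots,i_d$,
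$$
U_{h_1}(S_{i_1})\cdots U_{h_d}(S_{i_d})=I_{h_1+\dots+h_d}\big(e_{i_1}^{\otimes h_1}\otimes\dots\otimes e_{i_d}^{\otimes h_d}\big).
$$

\end{document}
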